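\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Asymptotic Rate for Hierarchical Congestion Games with a Loading Oracle\\ Is $1/T^4$, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we ask how far the known estimate $O(LR^2/T^2)$ for the dual of a hierarchical congestion population game can be improved by methods which see the network only through $T$ exact loadings.
We consider games of arbitrary size with a fixed number $m\ge2$ of levels and with rationality parameters bounded only from below.
We prove that, for $T$ above a threshold independent of the network size, the optimal error of randomized methods is $LR^2/T^4$ up to logarithmic factors.
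The lower bound holds on an explicit family of two-level games.
The matching method is primal-dual, but its work between loadings is not polynomially bounded.
\end{abstract}

\section{Problem Statement}

In this section, we fix the model and the oracle and state the main result. The model is the one studied by Dvurechensky, Gasnikov, Gasnikova, Matsievsky, Rodomanov and Usik \cite{source}.

A game consists of directed graphs $\Gamma^1,\dots,\Gamma^m$ and rationality parameters $\gamma_1,\dots,\gamma_m>0$. An edge of $\Gamma^k$ is either \emph{real} or, if $k<m$, \emph{virtual}. A virtual edge of $\Gamma^k$ is a source-sink pair of $\Gamma^{k+1}$. The source-sink pairs $w\in OD^1$ of the first level carry given demands $d_w$. We denote by $P_w$ the set of simple paths of a pair $w$. A user chooses a path, then a path for each of its virtual edges, and so on. We call the complete choice a \emph{route}.

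Each real edge has a non-decreasing cost function $\tau_e$. If $\tau_e$ is constant, we call the edge \emph{fixed}; such an edge needs no dual variable. The other real edges form the set $E$. Let $b_p$ be the total cost of the fixed edges of a path $p$. For $t\in\R^E$ and a pair $w$ of level $k$, define recursively
\begin{equation}\label{eq:F}
F_p(t)=-b_p-\sum_{e\in p\cap E}t_e+\sum_{w'\in p}F_{w'}(t),\qquad
F_w(t)=\gamma_k\ln\sum_{p\in P_w}e^{F_p(t)/\gamma_k},
\end{equation}
where $w'$ runs over the virtual edges of $p$. Put $F=\sum_{w\in OD^1}d_wF_w$. The costs $t$ generate the logit path flows
\begin{equation}\label{eq:logit}
x_p=d_w\pi_p,\qquad \pi_p=e^{(F_p-F_w)/\gamma_k},\qquad d_{w'}=\sum_{p\ni w'}x_p .
\end{equation}
The resulting flows on $E$ are $f=-\nabla F(t)$.

Let $\sigma_e(f_e)=\int_0^{f_e}\tau_e(z)\,dz$ and $\sigma_e^*(t_e)=\sup_{z\ge0}\{zt_e-\sigma_e(z)\}$. By the variational principle \cite[Theorem 1]{source}, the equilibrium costs $t^*$ solve
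\begin{equation}\label{eq:dual}
\Phi^*=\min_t\,[\Phi(t):=F(t)+\Sigma(t)],\qquad \Sigma(t)=\sum_{e\in E}\sigma_e^*(t_e).
\end{equation}
Moreover, $-\Phi^*$ is the minimum over feasible flows of
\[
\Psi(x)=\sum_{e\in E}\sigma_e(f_e)+\sum_{k,w,p}x_p\bigl(b_p+\gamma_k\ln(x_p/d_w)\bigr).
\]

We denote by $\mathcal G=\mathcal G(m,D,l,\gamma,R)$ the class of games, given together with a starting point $t^0$, such that:
\begin{itemize}
\item there are at most $m$ levels, and all $\gamma_k\ge\gamma$;
\item the total demand is at most $D$;
\item every route has at most $l$ edges, counted over all levels with repetitions;
\item $\norm{t^*-t^0}\le R$ for some solution $t^*$ of \eqref{eq:dual}.
\end{itemize}
The size of the graphs is not restricted. Throughout, $\norm\cdot$ is the Euclidean or spectral norm, $\norm u_A^2=u^\top Au$, and
\[
L=Dl^2/\gamma,\qquad \rho=lR/\gamma .
\]

A \emph{method} knows $E$, the functions $\tau_e$ for $e\in E$, the point $t^0$ and the parameters of the class. The graphs, demands and fixed costs are inside a black box. One call of the box, a \emph{loading}, returns the exact values $F(t)$ and $\nabla F(t)$ at any chosen $t\in\R^E$. A method may be randomized, and only its loadings are counted.

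The accelerated method of \cite{source} is of this kind. It has error $O(LR^2/T^2)$ after $T$ loadings, and its duality gap satisfies a similar estimate. The same order is obtained for nested logit pricing in \cite{MNS}, and accelerated dual methods are applied to combined transport models in \cite{Kub}. This order is optimal for general smooth convex functions, but the functions \eqref{eq:F} form a much smaller class.

Two general results point to faster rates. For quadratic functions with bounded trace, the optimal number of gradients for accuracy $\eps$ is about $\eps^{-1/3}$ \cite{Liu}. For objectives of logistic type, second-order methods depend only logarithmically on $\eps$ \cite{Ball}, but a full Hessian costs $|E|$ loadings. We are not aware of an earlier lower bound for $\mathcal G$. The exponent for this class turns out to be neither $1/2$ nor $1/3$.

\begin{theorem}[Optimal rate]\label{th:main}
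Let $m\ge2$ and $l\ge5$. Let $\mathcal T(\eps)$ be the least number of loadings with which some method, on every game in $\mathcal G$, finds with probability at least $3/4$ a point $\hat t$ with $\Phi(\hat t)-\Phi^*\le\eps$. If $N:=LR^2/\eps\ge\max\{N_0,\rho^4\}$, then
\[
c\,(N/\ln N)^{1/4}\ \le\ \mathcal T(\eps)\ \le\ C_m\,N^{1/4}\ln^5N .
\]
Here $c,N_0>0$ are absolute constants, and $C_m$ depends only on $m$.
\end{theorem}

Thus, at high accuracy, the number $O(\sqrt N)$ of loadings in \cite{source} can be reduced to about its square root, and no further. The proof is completed in Section~\ref{sec:appl}.

\section{Lower Complexity Bound}

In this section, we construct two-level games whose equilibrium encodes the solution of a dense linear system. The second level spreads the users of a virtual edge over all of $E$, in proportions given by one row of the matrix. The first level compares two such mixtures.

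\subsection{Game description}

Let $l\ge5$ and $T\ge\max\{2,\rho^{2/3}\}$ be integers, and let $\kappa\ge1$. Let $n$ be the least power of two with $n\ge2T+2$, so that $8\le n\le6T$. Put
\[
\gamma_1=\gamma,\qquad \gamma_2=\kappa\gamma,\qquad h=\lfloor(l-1)/4\rfloor\ge l/8,\qquad K=\kappa h .
\]
We do not optimize constants, and we assume that
\begin{equation}\label{eq:K}
K\ge10^9n^3\ln n .
\end{equation}
We also need the numbers
\[
\beta=\frac14\sqrt{\frac n{\ln n}},\qquad \omega=\frac R{30\gamma_2\sqrt n},\qquad r_0=\frac{\beta\omega}{2n^{3/2}},\qquad \bar f=\frac{Dh}{2n}.
\]
Since $hR/\gamma\le\rho\le n^{3/2}$, we have
\begin{equation}\label{eq:small}
Kr_0=\frac{hR}{240\,\gamma\, n^{3/2}\sqrt{\ln n}}\le1,\qquad \frac R{\gamma_2}=\frac{hR}{\gamma K}\le1 .
\end{equation}

Let $V$ be an orthogonal Hadamard matrix of order $n$, with entries $\pm n^{-1/2}$ and first column $V\mathbf e_1=\mathbf 1/\sqrt n$. For an orthogonal matrix $U$, put $B=V(I-U)$. We call $U$ \emph{admissible} if $\beta|B_{ij}|<1$ for all $i,j$, and the system $(I-U)\zeta=\mathbf e_1$ has a solution $\zeta^\circ$ with $\norm{\zeta^\circ}\le10\sqrt n$. An admissible $U$ defines the following game.

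The first level consists of $n$ disjoint source-sink pairs, each with demand $D/n$. Pair $i$ is joined by two internally disjoint paths $(i,+)$ and $(i,-)$. Each path is one fixed edge followed by $h$ virtual edges. The costs of the fixed edges are
\[
b_+=\gamma(K-1)\ln\frac{1+r_0}{1-r_0},\qquad b_-=0 .
\]

The second level has a hub and $2n$ edges $(j,\varsigma)$, where $1\le j\le n$ and $\varsigma=\pm1$, which lead from distinct new vertices to the hub. These edges form $E$. They all have the cost function
\[
\tau(f)=\gamma_2\,(f/\bar f-1)_+,\qquad\text{so that}\qquad \sigma^*(t)=\bar f\,t_++\frac{\bar f}{2\gamma_2}\,t_+^2 .
\]
The tail of every virtual edge of the path $(i,\pm)$ is joined to the tail of every edge $(j,\varsigma)$ by a fixed edge of cost
\[
-\gamma_2\ln\frac{1\pm\varsigma\beta B_{ij}}{2n}>0 .
\]
The hub is joined to the head of every virtual edge by a fixed edge of cost zero. Finally, $t^0=0$.

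A simple path visits the hub only once. Hence each virtual edge is served by exactly $2n$ paths, each of three edges, and every route has $4h+1\le l$ edges.

Let us compute $F$. Put $u_e=e^{-t_e/\gamma_2}$ and
\[
Z(t)=\frac1{2n}\sum_{e\in E}u_e,\qquad \xi_j(t)=\frac{u_{(j,1)}-u_{(j,-1)}}{Z(t)},\qquad r(t)=\frac\beta{2n}B\,\xi(t).
\]
Since $\norm\xi_1\le2n$, all $|r_i|<1$. A virtual edge $w'$ of the path $(i,\pm)$ has $F_{w'}=\gamma_2\ln\bigl(Z(1\pm r_i)\bigr)$. Therefore
\begin{equation}\label{eq:hardF}
F(t)=c_0+2n\bar f\gamma_2\ln Z(t)+\frac{D\gamma}n\sum_{i=1}^n\ln g(r_i(t)),
\end{equation}
where $c_0$ does not depend on $t$ or $U$, and
\[
g(r)=\frac12\sum_\pm(1\pm r_0)^{1-K}(1\pm r)^K .
\]

\subsection{Error estimate}

First we need a lower bound for linear systems. Such bounds for randomized methods are proved in \cite{BHSW,DEM,Shamir,WuFang}, and the use of a partly revealed Haar matrix follows \cite{DEM}. Our dimension has to be proportional to the number of products, and we give a direct proof of the form that we need.

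\begin{lemma}\label{lem:haar}
Let $n\ge4$ be even, and let $U$ be Haar distributed on $SO(n)$. Suppose an algorithm computes at most $n-2$ products of $U$ or $U^\top$ with vectors and returns $\zeta$. Then, with probability at least $0.9$, the system $(I-U)\zeta^\circ=\mathbf e_1$ has a solution with $\norm{\zeta^\circ}\le10\sqrt n$, while
\begin{equation}\label{eq:res}
\norm{(I-U)\zeta-\mathbf e_1}\ge\frac1{20\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $U'$ be uniformly distributed over the orthogonal matrices with determinant $-1$. As $n$ is even,
\[
\det(I-U')=\det U'\,\det(U'^\top-I)=-\det(I-U'),
\]
so $I-U'$ is singular. Let $y$ be a uniformly random unit vector of its kernel. The law of $U'$ is invariant under orthogonal conjugation, so $y$ is uniform on the sphere. The density of $y_1$ is at most $\sqrt n/2$. Thus $|y_1|\ge1/(20\sqrt n)$ with probability at least $0.95$.

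The matrix $U=(I-2\mathbf e_1\mathbf e_1^\top)U'$ is Haar distributed on $SO(n)$ and satisfies $(I-U)y=2y_1\mathbf e_1$. Taking $\zeta^\circ=y/(2y_1)$, we get the first claim with probability at least $0.95$.

For the second claim, fix the random bits of the algorithm and let it compute one more product, $U\zeta$. The residual is now a function of the answers. Run the algorithm on a Haar matrix $U$ from the full group $O(n)$. We use the standard fact that a uniformly random isometry, conditioned on the image of one vector, is a uniformly random isometry between the orthogonal complements (see \cite[Lemma 3]{Shamir}). It applies equally to the inverse isometry.

By induction, the answers determine $U$ on a subspace $\mathcal V$ of dimension at most $n-1$, and leave it uniformly random from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. Hence $\det U$ is independent of the answers. So the residual has the same law for $\det U=1$ and for $\det U=-1$. In the latter case $y^\top(I-U)=0$, and every $\zeta$ has residual at least $|y_1|$. This gives \eqref{eq:res} with probability at least $0.95$. \qed
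\end{proof}

\begin{lemma}\label{lem:game}
If $U$ is admissible, the game belongs to $\mathcal G(2,D,l,\gamma,R)$. If, moreover, $\zeta=\xi(t)/\omega$ satisfies \eqref{eq:res}, then
\[
\Phi(t)-\Phi^*\ge10^{-9}\,\frac{Dh^2R^2}{\gamma\,n^4\ln n}.
\]
\end{lemma}

\begin{proof}
We have $g(r_0)=1$ and $g'(r_0)=0$. For $|r|<1$, one of the two ratios $(1\pm r)/(1\pm r_0)$ is at least $1$, so
\[
g''(r)=\frac{K(K-1)}2\sum_\pm\frac1{1\pm r_0}\Bigl(\frac{1\pm r}{1\pm r_0}\Bigr)^{K-2}\ge\frac{K^2}8 .
\]
Hence $g(r)\ge1+K^2(r-r_0)^2/16$. By the choice of $r_0$,
\begin{equation}\label{eq:r}
r(t)-r_0\mathbf 1=r_0\sqrt n\;V\bigl((I-U)\xi(t)/\omega-\mathbf e_1\bigr).
\end{equation}
By \eqref{eq:hardF},
\begin{equation}\label{eq:split}
\Phi(t)-c_0=\bar f\Bigl[2n\gamma_2\ln Z+\sum_e(t_e)_+\Bigr]+\frac{\bar f}{2\gamma_2}\norm{t_+}^2+\frac{D\gamma}n\sum_i\ln g(r_i).
\end{equation}
All three terms are nonnegative, the first by Jensen's inequality. For $t\ge0$, the first term does not exceed the second, because $\ln Z\le Z-1$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

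Next we bound $\Phi^*$. Put $\xi^\circ=\omega\zeta^\circ$. By \eqref{eq:small}, $\norm{\xi^\circ}\le R/(3\gamma_2)\le1/3$. Define $t^\circ\ge0$ by
\[
u_{(j,\varsigma)}=1-z\,(-\varsigma\xi_j^\circ)_+,\qquad z=\bigl(1+\norm{\xi^\circ}_1/(2n)\bigr)^{-1}.
\]
Then $Z(t^\circ)=z$, $\xi(t^\circ)=\xi^\circ$ and $\norm{t^\circ}\le2\gamma_2\norm{\xi^\circ}\le2R/3$. By \eqref{eq:r}, the third term of \eqref{eq:split} vanishes at $t^\circ$. Therefore
\begin{equation}\label{eq:opt}
\Phi^*-c_0\le\frac{\bar f}{\gamma_2}\norm{t^\circ}^2\le\frac{\bar fR^2}{2\gamma_2}=\frac{Dh^2R^2}{4\gamma nK}.
\end{equation}
Since $F$ is non-increasing in each variable, $\Phi(t_+)\le\Phi(t)$. So there is a minimizer $t^*\ge0$. Comparing \eqref{eq:opt} with the second term of \eqref{eq:split}, we get $\norm{t^*}\le R$.

Finally, \eqref{eq:res} and \eqref{eq:r} give $\norm{r(t)-r_0\mathbf 1}\ge r_0/20$. Using $\prod_i(1+z_i)\ge1+\sum_iz_i$ for $z_i\ge0$, and then \eqref{eq:small}, we obtain
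\[
\Phi(t)-c_0\ge\frac{D\gamma}n\ln\Bigl(1+\frac{(Kr_0)^2}{6400}\Bigr)\ge\frac{D\gamma}n\cdot\frac{(Kr_0)^2}{6500}\ge2\cdot10^{-9}\,\frac{Dh^2R^2}{\gamma\,n^4\ln n}.
\]
It remains to subtract \eqref{eq:opt} and use \eqref{eq:K}. \qed
\end{proof}

The two lemmas give the lower bound.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $l\ge5$, $T\ge\max\{2,\rho^{2/3}\}$, $\kappa\ge1$ and $\kappa l\ge CT^3\ln T$. For every method making at most $T$ loadings, there is a game in $\mathcal G(2,D,l,\gamma,R)$ with $\gamma_1=\gamma$, $\gamma_2=\kappa\gamma$ and $|E|\le12T$ on which, with probability at least $7/8$, the output $\hat t$ satisfies
\[
\Phi(\hat t)-\Phi^*\ge\frac{c\,LR^2}{T^4\ln T}.
\]
\end{theorem}

\begin{proof}
For large $C$, condition \eqref{eq:K} holds. The data known to the method do not depend on $U$. By \eqref{eq:hardF}, one product with $B$ gives $F(t)$. One further product, of $B^\top$ with the vector $(g'(r_i)/g(r_i))_i$, gives $\nabla F(t)$. So we can simulate the method with $2T\le n-2$ products with $U$ and $U^\top$, and return $\zeta=\xi(\hat t)/\omega$. To define the simulation for every orthogonal $U$, we let it return $0$ if some $|r_i|\ge1$ occurs. This never happens for admissible $U$.

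Take $U$ Haar distributed on $SO(n)$. Each column of $VU$ is uniform on the sphere, so an entry exceeds $z$ in absolute value with probability at most $2e^{-nz^2/2}$. Take $z=3\sqrt{\ln n/n}$. Then all $\beta|B_{ij}|<1$, except with probability $2n^{-5/2}<0.02$.

By Lemma~\ref{lem:haar}, with probability at least $0.88$ the matrix $U$ is admissible and \eqref{eq:res} holds. By averaging, for some fixed admissible $U$, inequality \eqref{eq:res} holds with probability at least $7/8$ over the random bits of the method. Now apply Lemma~\ref{lem:game} with $h\ge l/8$ and $n\le6T$. \qed
\end{proof}

By weak duality, the same bound holds for the gap $\Phi(\hat t)+\Psi(x)$ with any feasible $x$. The theorem covers routes of five edges if $\kappa$ is large. It also covers equal parameters $\gamma_1=\gamma_2$ if the routes are long.

\section{General Numerical Method}

In this section, we describe a method for composite problems $\min_t[\Phi(t)=F(t)+\Sigma(t)]$. Here $\Sigma$ is known, proper, closed and convex, and some minimizer lies within distance $R$ of $t^0$. The function $F\in C^3(\R^E)$ is convex and is given by a first-order oracle.

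Write $H(t)=\nabla^2F(t)$ and $\eta=1/200$. Let $\mathcal K_s$ be the closed cone of finite sums of matrices $vv^\top$, where $v$ has at most $s$ nonzero entries. These are the matrices of factor width at most $s$ \cite{Boman}. We assume that the following holds at every $t$, with known $M$, $L$, $s\ge1$ and $\lambda_0\ge0$.
\begin{description}
\item[(A1)] $|\nabla^3F(t)[u,u,v]|\le M\norm v\,\norm u_{H(t)}^2$ for all $u,v$.
\item[(A2)] $H(t)\preceq\diag\nu$ for a vector $\nu\ge0$ computable from $\nabla F(t)$, with $\sum_e\nu_e\le L$.
\item[(A3)] There is $X\in\mathcal K_s$ with $H(t)\preceq X\preceq H(t)+\eta\,(H(t)+\lambda_0I)$.
\end{description}
Condition (A1) is quasi-self-concordance \cite{Bach}. Integrating it along a segment, and using $H\preceq LI$, we get
\begin{equation}\label{eq:stab}
H(t')\preceq e^{M\norm{t'-t}}H(t),\qquad \norm{H(t')-H(t)}\le ML\norm{t'-t}.
\end{equation}

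For $\mu>0$, put $\Sigma_\mu=\Sigma+\frac\mu2\norm{\cdot-t^0}^2$ and $\Phi_\mu=F+\Sigma_\mu$. Let $t_\mu$ be the minimizer of $\Phi_\mu$ and $\Phi_\mu^*$ its minimum. Then
\begin{equation}\label{eq:reg}
\Phi^*\le\Phi_\mu^*\le\Phi^*+\mu R^2/2 .
\end{equation}
We also put $\Lambda=\ln(2+2MR)$, $\ell_t(u)=F(t)+\langle\nabla F(t),u-t\rangle$, and
\[
\mathrm{Grad}_\mu(t)=\argmin_u\Bigl\{\ell_t(u)+\frac L2\norm{u-t}^2+\Sigma_\mu(u)\Bigr\}.
\]

\subsection{Algorithm description}

Algorithm~\ref{alg} differs from the method of \cite{source} in three respects: 1) the accelerated steps, here in the form of \cite{BT}, are made in a norm learned from the oracle; 2) they are restarted while the regularization decreases; 3) the primal solution comes from the last point instead of an average.

\begin{algorithm}
\caption{Accelerated method in a learned norm.}\label{alg}
\begin{algorithmic}
\Require accuracy $0<\eps\le LR^2$.
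\State $\mu\gets L$, \ $\Delta\gets2\mu R^2$, \ $t\gets\mathrm{Grad}_\mu(t^0)$
\While{$\mu>\eps/(4R^2)$ or $\Delta>\mu^2R^2/(2L)$}
\State $\lambda\gets\max\{\lambda_0,\ \mu(1+18M^2R^2\Lambda)\}$
\State find $P$ with $H(t)+\lambda I\preceq P\preceq18(H(t)+\lambda I)$ by Lemma~\ref{lem:learn}
\State $y_0\gets t$, \ $z_1\gets t$, \ $\theta_1\gets1$
\For{$i=1,\dots,\lceil76\sqrt{\lambda/\mu}\,\rceil$}
\State $y_i\gets\argmin_y\,[Q_i(y):=\ell_{z_i}(y)+2\norm{y-z_i}_P^2+\Sigma_\mu(y)]$
\State $\theta_{i+1}\gets\frac12\bigl(1+\sqrt{1+4\theta_i^2}\bigr)$, \ $z_{i+1}\gets y_i+\frac{\theta_i-1}{\theta_{i+1}}(y_i-y_{i-1})$
\EndFor
\State $t\gets$ the last $y_i$
\State \textbf{if} $\mu>\eps/(4R^2)$ \textbf{then} $\mu\gets\mu/2$, $\Delta\gets\Delta/2$ \textbf{else} $\Delta\gets\Delta/4$
\EndWhile
\State \Return $t$ and $\tilde t=\mathrm{Grad}_\mu(t)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rate}

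First we show how to find $P$. We follow the plan of matrix-dictionary recovery in \cite{Jam}: a shift is halved repeatedly, and each step runs a sketched matrix game. Our dictionary is infinite, and we need a number of products which is linear in $s$ and independent of $|E|$.

\begin{lemma}\label{lem:learn}
Let $\lambda\ge\lambda_0$, $\lambda>0$, $0<\delta<1/2$ and $H=H(t)$. With $O\bigl(s\ln^4\frac{2+L/\lambda}\delta\bigr)$ oracle calls, one can find a matrix $P$ such that, with probability at least $1-\delta$,
\[
H+\lambda I\preceq P\preceq18(H+\lambda I).
\]
\end{lemma}

\begin{proof}
\emph{Reduction of the dimension.} Let $J=\{e:\nu_e>\lambda\}$, $n=|J|\le L/\lambda$, and let $A=H_{JJ}$ be the principal submatrix. By (A2), $\bigl|\norm u_H-\norm{u_J}_A\bigr|\le\sqrt\lambda\norm u$. Hence each of the matrices $H+\lambda I$ and $(A+\lambda I)\oplus\lambda I$ is at most three times the other.

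Put $B_j=A+2^j\lambda I$. We shall find matrices $P_j$ with $B_j\preceq P_j\preceq2B_j$, for $j$ decreasing to $0$. Then $P=3(P_0\oplus\lambda I)$ is as required. If $J$ is empty, we simply take $P=3\lambda I$. For the least $j\ge0$ with $2^j\lambda\ge L$, we take $P_j=2^{j+1}\lambda I$.

\emph{Halving the shift.} Suppose $P_{j+1}$ is known. Put $\Pi=P_{j+1}^{-1/2}$ and $B=\Pi B_j\Pi$, so that $I/4\preceq B\preceq I$. The compact set
\[
\mathcal C=\{S\in\Pi\mathcal K_s\Pi:\ S\preceq I\}
\]
is known. With $X$ from (A3), the matrix $S^*=\Pi(X_{JJ}+2^j\lambda I)\Pi/(1+\eta)$ satisfies $B/(1+\eta)\preceq S^*\preceq B$. Thus $S^*\in\mathcal C$ and $\norm{S^*-B}\le\eta$. It suffices to find a symmetric $\bar S$ with $\norm{\bar S-B}\le1/12$. Indeed, then $\frac23B\preceq\bar S\preceq\frac43B$, and we can take $P_j=\frac32\Pi^{-1}\bar S\Pi^{-1}$.

\emph{Construction of $\bar S$.} Let $q=\lceil\log_2(n+1)\rceil$. For a symmetric $W$, write $|W|=(\tr W^{2q})^{1/(2q)}$, so that $\norm W\le|W|\le2\norm W$. We choose $S_1,S_2,\dots\in\mathcal C$ in turn and put $W_i=\sum_{i'\le i}(S_{i'}-B)$, with $W_0=0$.

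Given $W=W_i$, draw an $n\times k$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries. The matrix $Y=(W^{q-1}G)(W^qG)^\top$ takes $qk$ products with $H$. By \eqref{eq:stab}, the quotient $(\nabla F(t+\theta v)-\nabla F(t))/\theta$ differs from $Hv$ by at most $ML\theta\norm v^2$. All the matrices involved have known norm bounds. So, taking $\theta$ small enough, with $qk$ oracle calls we obtain a matrix $\tilde Y$ within $\eta$ of $Y$ in the nuclear norm. We set
\[
S_{i+1}=\argmin_{S\in\mathcal C}\tr(\tilde YS).
\]

\emph{Accuracy of the sketch.} We use the following fact \cite[Theorem 4.6.1]{Ver}. For a fixed subspace of dimension $d$ and $k\ge C(d+\ln(1/\delta'))$, with probability at least $1-\delta'$ all vectors $a,a'$ of the subspace satisfy
\[
|\langle G^\top a,G^\top a'\rangle-\langle a,a'\rangle|\le\eta\norm a\norm{a'} .
\]
There are at most $n^s$ supports of size $\min\{s,n\}$. For each of them, the vectors $W^{q-1}v$ and $W^qv$, with $\Pi^{-1}v$ supported there, span a subspace of dimension at most $2s$. So, with $k=O\bigl(s\ln\frac{2+L/\lambda}\delta\bigr)$, the inequality holds on all these subspaces, for all $i$ and $j$ used, with probability at least $1-\delta$. We assume this event.

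Every $S\in\mathcal C$ is a sum of matrices $vv^\top$ with such $v$, and $S\preceq I$. By the Cauchy--Schwarz and H\"older inequalities,
\begin{align*}
\bigl|\tr\bigl((Y-W^{2q-1})S\bigr)\bigr|&\le\eta\sum_v\norm{W^{q-1}v}\norm{W^qv}\\
&\le\eta\sqrt{\tr W^{2q-2}\,\tr W^{2q}}\le2\eta|W|^{2q-1}.
\end{align*}
If $|W|\ge1$, the same holds for $\tilde Y$ with $3\eta$ in place of $2\eta$. The choice of $S_{i+1}$ then gives
\begin{align*}
\tr\bigl(W^{2q-1}(S_{i+1}-B)\bigr)&\le6\eta|W|^{2q-1}+\tr\bigl(W^{2q-1}(S^*-B)\bigr)\\
&\le8\eta|W|^{2q-1}.
\end{align*}

\emph{Convergence.} The Schatten norm is uniformly smooth \cite{BCL}: for symmetric $W\ne0$ and $W'$,
\[
|W+W'|^2\le|W|^2+2|W|^{2-2q}\tr(W^{2q-1}W')+(2q-1)|W'|^2 .
\]
Since $|S_{i+1}-B|\le2$, for $|W_i|\ge1$ we obtain
\[
|W_{i+1}|^2\le(|W_i|+8\eta)^2+8q .
\]
For $|W_i|<1$, this follows from the triangle inequality. By induction, $|W_i|\le8\eta i+\sqrt{8qi}$. For $i=5000q$, the average $\bar S$ of $S_1,\dots,S_i$ therefore satisfies $\norm{\bar S-B}\le0.04+0.04<1/12$.

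There are $O(\ln(2+L/\lambda))$ values of $j$, and each takes $5000q^2k$ calls. \qed
\end{proof}

Next we show that one matrix $P$ serves a whole level set. For sums of exponentials, a related bound on the Hessian in terms of the residual is given in \cite[Theorem 3.1]{Pod}.

\begin{lemma}\label{lem:level}
Let $0<\Delta\le2\mu R^2$, $\lambda\ge\mu(1+18M^2R^2\Lambda)$ and $\mathcal L=\{t:\Phi_\mu(t)\le\Phi_\mu^*+\Delta\}$. Then, for all $t,t'\in\mathcal L$,
\[
H(t)\preceq2(H(t')+\lambda I),\qquad \norm{t-t_\mu}_{H(t)+\lambda I}^2\le10\lambda\Delta/\mu .
\]
\end{lemma}

\begin{proof}
Put $v=t-t_\mu$, $H_\theta=H(t_\mu+\theta v)$ and $\chi(\theta)=\norm v_{H_\theta}$. Since $-\nabla F(t_\mu)\in\partial\Sigma_\mu(t_\mu)$ and $\Sigma_\mu$ is $\mu$-strongly convex,
\begin{equation}\label{eq:breg}
\int_0^1(1-\theta)\chi(\theta)^2\,d\theta+\frac\mu2\norm v^2\le\Delta .
\end{equation}
In particular, $\norm v\le2R$. Let $\alpha=1/(2+2MR)$. By \eqref{eq:stab}, $\chi(\theta+\alpha)\le2\chi(\theta)$. Using this, then the Cauchy--Schwarz inequality and \eqref{eq:breg}, we get
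\[
\int_0^1\chi\,d\theta\le3\int_0^{1-\alpha}\chi\,d\theta\le3\sqrt{\Delta\Lambda}.
\]

By (A1), the symmetric form $\nabla^3F(t_\mu+\theta v)[\cdot,\cdot,u]$ lies between $\pm M\norm uH_\theta$. Evaluating it on the pair $(u,v)$ gives
\[
\Bigl|\frac d{d\theta}\norm u_{H_\theta}^2\Bigr|\le M\norm u\,\norm u_{H_\theta}\,\chi(\theta).
\]
We integrate and use $9M^2\Delta\Lambda\le\lambda$:
\[
\bigl|\norm u_{H(t)}-\norm u_{H(t_\mu)}\bigr|\le\tfrac32M\sqrt{\Delta\Lambda}\,\norm u\le\tfrac12\sqrt\lambda\,\norm u .
\]
The same holds for $t'$. So $\norm u_{H(t)}\le\norm u_{H(t')}+\sqrt\lambda\norm u$, which gives the first claim.

The segment $[t_\mu,t]$ lies in $\mathcal L$, so $\norm v_{H(t)}^2\le2\chi(\theta)^2+2\lambda\norm v^2$ for all $\theta\in[0,1]$. Integrating with the weight $2(1-\theta)$ and using \eqref{eq:breg}, we obtain $\norm v_{H(t)+\lambda I}^2\le4\Delta+3\lambda\norm v^2\le10\lambda\Delta/\mu$. \qed
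\end{proof}

\begin{lemma}\label{lem:round}
Under the assumptions of Lemma~\ref{lem:level}, let $y_0\in\mathcal L$ and $H(y_0)+\lambda I\preceq P\preceq18(H(y_0)+\lambda I)$. Then the last point $y$ of the inner loop of Algorithm~\ref{alg} satisfies $\Phi_\mu(y)-\Phi_\mu^*\le\Delta/4$.
\end{lemma}

\begin{proof}
Put $y_{-1}=y_0$. We prove by induction that
\begin{equation}\label{eq:energy}
\Phi_\mu(y_i)+2\norm{y_i-y_{i-1}}_P^2\le\Phi_\mu^*+\Delta,
\end{equation}
and that $\Phi_\mu(y_i)\le Q_i(y_i)$ for $i\ge1$.

Assume \eqref{eq:energy} for some $i\ge0$. Then $y_i\in\mathcal L$. Since $\norm{z_{i+1}-y_i}_P\le\norm{y_i-y_{i-1}}_P$, the point $z_{i+1}$ lies in the ball $\mathcal B=\{y:\norm{y-y_i}_P^2\le\Delta\}$. On this ball, $M\norm{y-y_i}\le M\sqrt{\Delta/\lambda}\le1/2$. By \eqref{eq:stab} and Lemma~\ref{lem:level}, $H(y)\preceq2H(y_i)\preceq4P$ there. Hence $\Phi_\mu\le Q_{i+1}$ on $\mathcal B$. Also, by the convexity of $F$,
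\[
Q_{i+1}(y_i)\le\Phi_\mu(y_i)+2\norm{y_i-z_{i+1}}_P^2\le\Phi_\mu^*+\Delta .
\]
Any point $y$ of the segment $[y_i,y_{i+1}]$ minimizes $Q_{i+1}$ on $[y_i,y]$. So, by strong convexity,
\[
Q_{i+1}(y)+2\norm{y-y_i}_P^2\le\Phi_\mu^*+\Delta .
\]
A point of this segment on the boundary of $\mathcal B$ would have $\Phi_\mu(y)\le\Phi_\mu^*-\Delta$, which is impossible. Thus $y_{i+1}\in\mathcal B$, and taking $y=y_{i+1}$ completes the induction.

The proof of \cite[Theorem 4.4]{BT} uses smoothness only through the inequalities $\Phi_\mu(y_i)\le Q_i(y_i)$. In the norm $\norm\cdot_P$, with the constant $4$, it gives
\[
\Phi_\mu(y_i)-\Phi_\mu^*\le\frac{8\norm{y_0-t_\mu}_P^2}{(i+1)^2}.
\]
By Lemma~\ref{lem:level}, the numerator is at most $1440\lambda\Delta/\mu$. So the right side is at most $\Delta/4$ for $i\ge76\sqrt{\lambda/\mu}$. \qed
\end{proof}

We can now estimate the complexity of the whole method.

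\begin{theorem}\label{th:general}
Assume (A1)--(A3), and let $0<\eps\le LR^2$ and $0<\delta<1/2$. Algorithm~\ref{alg} makes
\[
O\Bigl(\bigl(s+MR+\sqrt{\lambda_0R^2/\eps}\,\bigr)\ln^5\frac{2+LR^2/\eps+MR}\delta\Bigr)
\]
oracle calls. With probability at least $1-\delta$, its output satisfies, for all $u$,
\begin{equation}\label{eq:pd}
\Phi(\tilde t)\le\ell_t(u)+\Sigma(u)+\eps\max\{1,\norm{u-t^0}^2/R^2\}.
\end{equation}
In particular, $\Phi(\tilde t)-\Phi^*\le\eps$.
\end{theorem}

\begin{proof}
We always have $\mu>\eps/(8R^2)$. The number of rounds is $O(\ln(2+LR^2/\eps))$ and is known in advance, so we divide $\delta$ equally among them. The count of calls follows from Lemma~\ref{lem:learn} and the formula for $\lambda$. Assume now that Lemma~\ref{lem:learn} succeeds in every round.

The algorithm maintains the inequalities
\[
\Phi_\mu(t)-\Phi_\mu^*\le\Delta\le2\mu R^2 .
\]
At the start, we compare $\mathrm{Grad}_L(t^0)$ with $u=t^*$ and get $\Phi_L(t)\le\Phi^*+LR^2$, which suffices by \eqref{eq:reg}. By Lemma~\ref{lem:round}, a round reduces the residual to $\Delta/4$. If $\mu$ is then halved, we had $\Delta=2\mu R^2$, and \eqref{eq:reg} gives
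\[
\Phi_{\mu/2}(t)-\Phi_{\mu/2}^*\le\Phi_\mu(t)-\Phi^*\le\Delta/4+\mu R^2/2=\Delta/2 .
\]

At the end, $\mu\le\eps/(4R^2)$ and $\Delta\le\mu^2R^2/(2L)$. Then $\frac\mu2\norm{t-t^0}^2\le\Phi_\mu(t)-\Phi^*\le\mu R^2$, so $\norm{t-t^0}\le2R$. By the definition of $\tilde t$, for all $u$,
\[
\Phi_\mu(\tilde t)+\frac L2\norm{u-\tilde t}^2\le\ell_t(u)+\Sigma_\mu(u)+\frac L2\norm{u-t}^2 .
\]
The choice $u=t$ gives $L\norm{t-\tilde t}\le\sqrt{2L\Delta}\le\mu R$. Hence, with $d=\norm{u-t^0}$,
\begin{align*}
\Phi(\tilde t)-\ell_t(u)-\Sigma(u)&\le\frac\mu2d^2+L\norm{t-\tilde t}\norm{u-t}\\
&\le\frac\mu2d^2+\mu R(d+2R)\le4\mu\max\{R^2,d^2\}.
\end{align*}
This is \eqref{eq:pd}. For $u=t^*$, the right side of \eqref{eq:pd} is at most $\Phi^*+\eps$. \qed
\end{proof}

\section{Application to the Equilibrium Problem}\label{sec:appl}

In this section, we verify (A1)--(A3) for the function $F$ of a game. The main point is that the Hessian is within $O(mL/s^2)$ of the cone $\mathcal K_s$. One factor $1/s$ comes from keeping the most loaded edges, and the other from Maurey's sampling argument \cite{Pisier}. Acceleration supplies the remaining two powers of the rate $1/T^4$.

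\begin{lemma}\label{lem:struct}
Every game in $\mathcal G$ satisfies (A1) with $M=3ml/\gamma$ and (A2) with $\nu=(l/\gamma)f$. For every integer $j\ge1$, it satisfies (A3) with $s=2j$ and $\lambda_0=800mL/j^2$. If all $\gamma_k\le\kappa\gamma$, it also satisfies (A3) with $s=2l\lceil400m\kappa\rceil$ and $\lambda_0=0$.
\end{lemma}

\begin{proof}
We ignore pairs which lie on no route. Let a user of a pair $w$ of level $k$ choose $p$ with probability $\pi_p$, and then expand the virtual edges of $p$ independently by the same rule. Let the random vector $a\ge0$ count the uses of the edges of $E$, so that $\norm a_1\le l$. Denote its mean and covariance by $a_w,C_w$, and its mean and covariance given $p$ by $a_p,C_p$. Put $v_p=a_p-a_w$, and write $\Ex_p$ for the average with the weights $\pi_p$.

Differentiating \eqref{eq:F}, we get $\nabla F_p=-a_p$, $\nabla F_w=-a_w$ and
\begin{equation}\label{eq:hess}
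\nabla^2F_w=\Ex_p\bigl[v_pv_p^\top/\gamma_k+\nabla^2F_p\bigr],\qquad \nabla^2F_p=\sum_{w'\in p}\nabla^2F_{w'} .
\end{equation}
By the law of total variance, $C_w$ and $C_p$ satisfy the same recursion with every $\gamma_k$ replaced by $1$.

\emph{Condition (A2).} By induction, and since $aa^\top\preceq\norm a_1\diag a$,
\[
\gamma\nabla^2F_w\preceq C_w\preceq l\diag a_w,\qquad \gamma\nabla^2F_p\preceq C_p\preceq l\diag a_p .
\]
Summing over the first level, we get $H\preceq(l/\gamma)\diag f$, where $\sum_ef_e\le Dl$.

\emph{Condition (A1).} Put $\alpha_p=-\langle v_p,u\rangle$ and $\beta_p=-\langle v_p,v\rangle$, and let
\[
G_p=\alpha_p^2/\gamma_k+\nabla^2F_p[u,u],
\]
so that $\nabla^2F_w[u,u]=\Ex_pG_p$. The derivative of $\pi_p$ along $v$ is $\pi_p\beta_p/\gamma_k$, and $\Ex_p\alpha_p=0$. Therefore
\[
\nabla^3F_w[u,u,v]=\Ex_p\Bigl[\frac{\beta_p}{\gamma_k}G_p+\frac{2\alpha_p}{\gamma_k}\nabla^2F_p[u,v]+\nabla^3F_p[u,u,v]\Bigr].
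\]
Here $|\beta_p|\le2l\norm v$. Also, $\nabla^2F_p[v,v]\le l^2\norm v^2/\gamma$, so the second term is at most
\[
\frac{2|\alpha_p|}{\gamma_k}\sqrt{\nabla^2F_p[u,u]}\;\frac{l\norm v}{\sqrt\gamma}\le\frac{l\norm v}\gamma\,G_p
\]
in absolute value. Thus each level adds at most $3l/\gamma$ to the constant in (A1).

\emph{Condition (A3).} Unrolling \eqref{eq:hess}, we get $H=\sum_{k,w,p}(x_p/\gamma_k)v_pv_p^\top$. Suppose $\hat v_p$ are random vectors with mean $v_p$ and at most $s$ nonzero entries. Then
\begin{equation}\label{eq:X}
X:=\sum_{k,w,p}\frac{x_p}{\gamma_k}\,\Ex\,\hat v_p\hat v_p^\top\in\mathcal K_s,\qquad
0\preceq X-H\preceq\frac1\gamma\sum_{k,w,p}x_p\operatorname{Cov}\hat v_p .
\end{equation}

For the first choice of $s$, let $J$ consist of the $j$ edges with the largest flows, or of all edges if $|E|\le j$. Then $f_e\le Dl/j$ outside $J$. Let $v'$ be $v_p$ with its entries in $J$ set to zero. If $v'=0$, put $\hat v_p=v_p$. Otherwise draw $j$ edges $e(1),\dots,e(j)$ independently, with probabilities $|v'_e|/\norm{v'}_1$, and put
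\[
\hat v_p=v_p-v'+\frac{\norm{v'}_1}j\sum_{i=1}^j\operatorname{sign}(v'_{e(i)})\,\mathbf e_{e(i)} .
\]
This vector has mean $v_p$ and at most $2j$ nonzero entries. Its covariance is at most $(2l/j)\diag|v'|$.

Entrywise, $|v_p|\le a_p+a_w$. On each level, $\sum_px_pa_p=\sum_wd_wa_w\le f$, since this sum is the flow on the edges of that level and of the later ones. By \eqref{eq:X},
\[
X-H\preceq\frac{2l}{j\gamma}\cdot2m\cdot\frac{Dl}j\,I=\frac{4mL}{j^2}\,I=\eta\lambda_0I .
\]

For the second choice of $s$, let $j=\lceil400m\kappa\rceil$. Let $\hat v_p$ be the average of $j$ copies of $a$ given $p$, minus the average of $j$ unconditioned copies for the pair $w$, all independent. This vector has at most $2jl$ nonzero entries and covariance $(C_p+C_w)/j$. The recursion gives $C_w\preceq\kappa\gamma\nabla^2F_w$. So, on each level, $\sum_px_pC_p\preceq\sum_wd_wC_w\preceq\kappa\gamma H$. By \eqref{eq:X}, $X-H\preceq(2m\kappa/j)H\preceq\eta H$. \qed
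\end{proof}

\begin{theorem}\label{th:upper}
Let $N=LR^2/\eps\ge1$ and $0<\delta<1/2$. On every game in $\mathcal G$, Algorithm~\ref{alg} with suitable $s$ and $\lambda_0$ makes
\[
O\Bigl(\bigl((mN)^{1/4}+m\rho\bigr)\ln^5\frac{2+N+m\rho}\delta\Bigr)
\]
loadings. Let $x,f$ be the flows \eqref{eq:logit} at the returned point $t$. With probability at least $1-\delta$, we have $\Phi(\tilde t)-\Phi^*\le\eps$ and
\[
0\le\Phi(\tilde t)+\Psi(x)\le\eps\max\{1,\norm{\tau(f)-t^0}^2/R^2\}.
\]
If it is known that all $\gamma_k\le\kappa\gamma$, the term $(mN)^{1/4}$ can be replaced by $m\kappa l$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:general} and Lemma~\ref{lem:struct} with $j=\lceil(mN)^{1/4}\rceil$. Then $MR=3m\rho$ and $\sqrt{\lambda_0R^2/\eps}\le29(mN)^{1/4}$. For the last statement, use the second choice of $s$ and $\lambda_0$ instead.

It remains to bound the gap. Multiply the identity $\gamma_k\ln(x_p/d_w)=F_p-F_w$ by $x_p$ and sum over all paths of all levels. The terms $d_wF_w$ of the levels $k\ge2$ cancel, and we obtain
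\[
\Psi(x)=\sum_{e\in E}\sigma_e(f_e)-\langle f,t\rangle-F(t).
\]
For $u=\tau(f)$, we have $\Sigma(u)=\langle f,u\rangle-\sum_e\sigma_e(f_e)$, and so $\ell_t(u)+\Sigma(u)=-\Psi(x)$. The upper estimate now follows from \eqref{eq:pd}. The lower estimate is weak duality. \qed
\end{proof}

As in \cite[Theorem 4]{source}, the estimate of the gap involves the costs $\tau(f)$ of the computed flows.

\begin{proof}[of Theorem~\ref{th:main}]
Since $\rho\le N^{1/4}$, the upper bound is Theorem~\ref{th:upper} with $\delta=1/4$. For the lower bound, take $T=\lfloor c'(N/\ln N)^{1/4}\rfloor$ with a small absolute constant $c'$. If $N_0$ is large, then $T\ge N^{1/6}\ge\max\{2,\rho^{2/3}\}$, and the error in Theorem~\ref{th:lower} exceeds $\eps$. The class $\mathcal G$ allows any $\kappa\ge1$, so that theorem applies, and $\mathcal T(\eps)>T$. \qed
\end{proof}

Theorem~\ref{th:upper} bounds only the number of loadings. The minimization over $\mathcal C$ in Lemma~\ref{lem:learn} is a semidefinite program with exponentially many blocks. We do not know whether the rate $1/T^4$ can be reached with polynomial work between loadings.

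Two ranges of parameters remain open. First, our bounds need not match at low accuracy, when $N<\rho^4$. Second, Theorem~\ref{th:lower} requires $\kappa l$ to be at least about $T^3$. The last statement of Theorem~\ref{th:upper} shows that, for fixed $\rho$, such a lower bound requires $\kappa l$ to be at least $T$, up to logarithms. So a polynomial condition on $\kappa l$ is necessary, but we have not determined its exponent.

\end{document}
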